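# The Dimension Cost of Building Pseudocontractive Operators from Convex Optimization Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections, gradient steps, proximal steps and their relaxations are pseudocontractive, and so are their compositions and convex combinations. We ask the converse: can every pseudocontractive operator on $\mathbb R^n$ be approximated in this way, if the building blocks may act on a larger space $\mathbb R^m$? For $2\le n\le m\le 2n$, we show that the largest $c\le1$ for which all $c$-Lipschitz operators can be approximated is $1-\Theta((2n-m)/n)$, with absolute constants. Thus dimension $2n$ is necessary, and below dimension $1.9n$ the obstruction does not fade as $n$ grows. When $m=n$, the approximable operators obey an additional quadratic inequality, which makes them nowhere dense among the $\nu$-pseudocontractive operators for every $\nu>0$. Both obstructions disappear if composite operators may be over-relaxed whenever they are firmly nonexpansive.

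## 1. Introduction

Gallagher and Tu [9] observe that the updates of many convex optimization methods are pseudocontractive. Since this property survives composition and convex combination, they propose using these updates as building blocks. We study how much of the pseudocontractive class the blocks can reach. We allow arbitrary convex functions, arbitrarily many steps, auxiliary variables and limits.

We make three contributions: (1) Theorem 1 determines, up to an absolute constant, the trade-off between the number of auxiliary variables and the attainable Lipschitz constant; (2) Theorem 2 shows that without auxiliary variables no value of the pseudocontractivity parameter guarantees that an operator can be reached; (3) Theorem 3 shows that one further operation, over-relaxation of composite operators, makes every operator reachable.

### 1.1 Related Work

Ogura and Yamada [13] and Combettes and Yamada [7] bound the averagedness parameters of compositions and convex combinations. Bauschke, Schaad and Wang [3] and Combettes [6] show that such operators need not be proximal maps. The failure of an operator to be a gradient is therefore no obstacle to building it.

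That doubling the dimension suffices is essentially known. Azagra, Le Gruyer and Mudarra [2] represent a Lipschitz map as part of a Lipschitz gradient on a product space. Murari, Furuya and Schönlieb [12] use a lifted reflected proximal map to prove universality of 1-Lipschitz networks, and they suggest studying compositions of such maps. Goujon [10] approximates Lipschitz data by compositions of proximal maps in a lifted space. Our main results go in the opposite direction.

The closest lower bound we know is geometric. Every contraction of a finite subset of $\mathbb R^n$ can be performed continuously in $\mathbb R^{2n}$ [1]. Belk and Connelly [4] and Cheng, Tan and Zheng [5] use a simplex with flaps to show that $2n-1$ dimensions do not suffice. We borrow their idea that intermediate configurations must have full rank. Their theorem does not answer our question, since reflections can jump: a single reflected projection performs their contraction. It also does not treat convex combinations or give a dimension-free margin. We exclude jumps by adding a skew term, and we obtain the margin from an expander graph.

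### 1.2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. For $m\ge n$, we put $\iota x=(x,0)\in\mathbb R^m$. Limits of nonexpansive maps are pointwise, or equivalently locally uniform. The known results we use are collected in the Appendix.

## 2. Classes of Operators

**Definition 1.** For $\nu>0$, an operator $T$ is *$\nu$-pseudocontractive* when
$$|Tx-Ty|^2\le |x-y|^2-\nu|(I-T)x-(I-T)y|^2\quad\text{for all }x,y.$$

Equivalently, $T=(1-\alpha)I+\alpha N$ with $N$ nonexpansive and $\alpha=1/(1+\nu)$ [9]. A $c$-Lipschitz operator with $c<1$ has a fixed point and is $\frac{1-c}{1+c}$-pseudocontractive.

**Definition 2.** A *reflection* is an operator $R_f=2\operatorname{prox}_f-I$, where $f$ is proper, closed and convex. The class $\mathcal A_m$ is the smallest class of operators on $\mathbb R^m$ that contains the reflections and is closed under composition and convex combination.

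The reflections are exactly the nonexpansive gradient maps (Fact A). Hence $\mathcal A_m$ contains relaxed projections, relaxed proximal steps, nonexpansive gradient steps, forward-backward updates and the ADMM updates $(1-\alpha)I+\alpha R_gR_f$.

**Definition 3.** An operator $T$ on $\mathbb R^n$ is *$m$-constructible* when $S_j\iota\to\iota T$ for some sequence $S_j\in\mathcal A_m$. We write $c(n,m)$ for the largest $c\in[0,1]$ such that every $c$-Lipschitz operator on $\mathbb R^n$ is $m$-constructible.

Every nonexpansive operator on $\mathbb R$ is a gradient, so we assume $n\ge2$ throughout.

### 2.1 Constructible Operators: Main Results

**Theorem 1 (Details in Section 3).** *There is an absolute constant $\kappa>0$ such that, for $2\le n\le m\le 2n$,*
$$\kappa\,\frac{2n-m}{n}\ \le\ 1-c(n,m)\ \le\ \frac{2n-m}{n}.$$
*In particular, all pseudocontractive operators on $\mathbb R^n$ are $m$-constructible if and only if $m\ge 2n$.*

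**Theorem 2 (Details in Section 4).** *For every $n\ge2$ and every $\nu>0$, the $n$-constructible operators are nowhere dense among the $\nu$-pseudocontractive operators on $\mathbb R^n$.*

**Theorem 3 (Details in Section 5).** *Add to Definition 2 the rule that $2T-I$ belongs to the class whenever $T$ is a firmly nonexpansive member. Then the class generated on $\mathbb R^n$ is dense in the nonexpansive operators on $\mathbb R^n$.*

### 2.2 Relationships

We first relate general operators to reflections on a larger space.

**Proposition 1.** *For $n\le m\le 2n$, we have $c(n,m)\ge (m-n)/n$.*

*Proof.* Let $F$ be nonexpansive and let $r=m-n$. Choose $r$ coordinates of $\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto them. Fact D gives a reflection that writes these $r$ components of $Fx$ into the auxiliary coordinates and sets the other coordinates to zero. Swapping them into place is a symmetric orthogonal map, hence a reflection. So $\Pi F$ is $m$-constructible. Averaging over all choices of coordinates gives $(r/n)F$. For $r=0$, note that constant maps are reflections. $\square$

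For $m=2n$, this proof represents every pseudocontractive operator exactly, as the restriction of one ADMM update to an invariant subspace.

### 2.3 Closure Properties

For the lower bound we need a property that survives both operations, however often they are applied. Let $\mathcal N$ be the set of nonexpansive maps $Z:\mathbb R^n\to\mathbb R^m$. Fix a nonexpansive operator $F$ on $\mathbb R^n$. Fix also a finite, compactly supported measure $\pi$ on the pairs $(x,x')$ with $|Fx-Fx'|=|x-x'|$. Define the *deficit*
$$\Delta(Z)=\int\big(|x-x'|^2-|Zx-Zx'|^2\big)\,d\pi .$$
It is continuous and concave on $\mathcal N$, and $\Delta(SZ)\ge\Delta(Z)$ for nonexpansive $S$.

**Lemma 1.** *Let $t:\mathcal N\to\mathbb R$ be continuous, with $t(\iota)>0$ and $t(c\iota F)<0$ for $0<c\le1$. Suppose that, for some $\delta>0$, every $Z\in\mathcal N$ and every smooth reflection $R$,*
$$\Delta(RZ)<\delta\quad\Longrightarrow\quad t(Z)\,t(RZ)>0. \tag{1}$$
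*If $0<c\le1$ and $(1-c^2)\Delta(0)<\delta$, then $cF$ is not $m$-constructible.*

*Proof.* Taking $R=I$ shows that $t\ne0$ wherever $\Delta<\delta$. Call a nonexpansive $S$ *good* if $t(Z)>0$ and $\Delta(SZ)<\delta$ together imply $t(SZ)>0$. Smooth reflections are good by (1). Compositions of good operators are good because $\Delta(S_1Z)\le\Delta(S_2S_1Z)$.

Now let $S_0,S_1$ be good, let $t(Z)>0$, and put $Z_\theta=(1-\theta)S_0Z+\theta S_1Z$. By concavity, $\{\theta:\Delta(Z_\theta)\ge\delta\}$ is an interval. So if $\Delta(Z_\theta)<\delta$, the deficit stays below $\delta$ on all of $[0,\theta]$ or on all of $[\theta,1]$. On that interval $t$ does not vanish, and it is positive at the endpoint $0$ or $1$. Hence convex combinations of good operators are good.

Mollification approximates a reflection uniformly by smooth reflections. Every member of $\mathcal A_m$ is therefore a limit of good operators. If $cF$ were constructible, we would have $S_j\iota\to c\iota F$ with $S_j$ good. Since $\Delta(c\iota F)=(1-c^2)\Delta(0)<\delta$, this would give $t(c\iota F)\ge0$, a contradiction. $\square$

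It remains to verify (1), which concerns only one step.

## 3. Operators That Are Hard to Construct

### 3.1 Reflected Resolvents with a Skew Term

Fix $n\le m<2n$ and put $k=2n-m$. Let $W$ be block diagonal, with $\lfloor n/2\rfloor$ rotations by a right angle and, if $n$ is odd, one zero. Then $W$ is skew, and at least $k/2$ of its singular values equal $1$.

For a nonempty closed convex set $\mathcal C$ with normal cone operator $N_{\mathcal C}$, the operator $W+N_{\mathcal C}$ is maximal monotone. Hence
$$F=2(I+W+N_{\mathcal C})^{-1}-I$$
is nonexpansive. For $z=(p,w)\in\mathbb R^{2n}$, define
$$Xz=p+Wp+w,\qquad Yz=p-Wp-w.$$
Then
$$F(Xz)=Yz\ \text{ if }w\in N_{\mathcal C}(p),\qquad |Xz|^2-|Yz|^2=4\langle p,w\rangle. \tag{2}$$
We also put
$$\Gamma_t=\tfrac{1+t}2X^TX+\tfrac{1-t}2Y^TY=\Gamma_1+(t-1)\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

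We will attach to each $Z\in\mathcal N$ an $m\times2n$ matrix $L$ such that $L^TL$ is close to some $\Gamma_t$ when the deficit is small. The identity will have $t=1$, and $F$ will have $t=-1$. The next lemma rules out both a passage through $t=0$ and a jump across it.

**Lemma 2.** *For each $K$ there is $\eta>0$, independent of $n$ and $m$, with the following property. Let $L,L'$ be $m\times2n$ matrices, and suppose $\|L\|,\|L'\|,|t|,|t'|,|\mu|\le K$. If each of*
$$L^TL-\Gamma_t,\qquad L'^TL'-\Gamma_{t'},\qquad L^TL'-L'^TL-\mu\Omega \tag{3}$$
*has squared Frobenius norm at most $\eta k$, then $tt'>0$.*

*Proof.* Otherwise take a sequence of counterexamples with $\eta\to0$, along which $t,t',\mu$ converge. The dimensions may vary along the sequence.

Write $M\approx0$ if, for every $\varepsilon>0$, the number of singular values of $M$ above $\varepsilon$ is $o(k)$. Write $M\approx M'$ if $M-M'\approx0$. The property $M\approx0$ is preserved by sums, transposition and multiplication by matrices of bounded norm. Also, $M^TM\approx0$ implies $M\approx0$. All three matrices in (3) have this property. We will use the following observation.

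$(*)$ If $M$ is $m\times2n$ and $M^TM\approx\Gamma$, then the least singular value $\sigma_{\min}(\Gamma)$ tends to zero.

Indeed, $\Gamma-M^TM$ agrees with $\Gamma$ on $\ker M$. It therefore has at least $k$ singular values no smaller than $\sigma_{\min}(\Gamma)$.

Change variables to $(x,y)=(Xz,Yz)$. The inverse change, $p=(x+y)/2$ and $w=(x-y)/2-Wp$, has bounded norm. In the new variables, $\Gamma_t=\operatorname{diag}(\frac{1+t}2I,\frac{1-t}2I)$, and the $xx$ block of $\Omega$ is $W/2$.

By $(*)$, the limits of $t$ and $t'$ lie in $\{-1,1\}$. Since $tt'\le0$, we may assume by symmetry that $t\to1$ and $t'\to-1$. Write $L=[U,U']$ and $L'=[V',V]$ in the new variables. Then
$$U^TU\approx I,\qquad V^TV\approx I,\qquad U'\approx0,\qquad V'\approx0.$$
The $xx$ block of the third matrix in (3) gives $\mu W\approx0$, so $\mu\to0$. Its $xy$ block then gives $U^TV\approx0$. Thus $[U,V]^T[U,V]\approx I_{2n}$, contradicting $(*)$. $\square$

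### 3.2 Nearly Isometric Maps on a Box

We extract $L$ using a stability estimate whose constants do not depend on dimension. The argument compares diagonals with edges, in the spirit of Enflo's inequality for cubes.

Let $G$ be a matrix with columns $G_1,\dots,G_N$. Suppose that $\phi:[0,1]^N\to\mathbb R^m$ satisfies
$$d(s,s'):=|G(s-s')|^2-|\phi(s)-\phi(s')|^2\ge0\quad\text{for all }s,s'.$$
Now let $s,s'$ be independent and uniform. Let $s^{j,0}$ and $s^{j,1}$ denote $s$ with its $j$th coordinate replaced by $0$ and $1$. For a set $\Lambda$ of coordinates, let $s_\Lambda$ denote $s$ with all other coordinates set to zero. Put
$$\rho=\mathbb E\,d(s,s')+\sum_j\mathbb E\,d(s^{j,1},s^{j,0}),\qquad \rho_\Lambda=\mathbb E\,d(s_\Lambda,s').$$

**Lemma 3.** *The mean Jacobian $J=\mathbb E\,D\phi$, with columns $J_j$, satisfies $J^TJ\preceq G^TG$ and*
$$\mathbb E\|D\phi-J\|_F^2\le\operatorname{tr}(G^TG-J^TJ)\le25\rho, \tag{4}$$
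$$\sum_{j\in\Lambda}\big|J_j-12\,\mathbb E[(s_j-\tfrac12)\phi(s_\Lambda)]\big|^2\le48\rho+24\rho_\Lambda. \tag{5}$$

*Proof.* Almost everywhere, $|D\phi\,v|\le|Gv|$ for all $v$. This gives $J^TJ\preceq G^TG$ and the first inequality in (4).

Let $\tau(a)=a(1-a)/2$, which has mean $1/12$, and let
$$\mathcal E(\phi)=\sum_j\mathbb E\,\tau(s_j)|\partial_j\phi|^2.$$
Products of Legendre polynomials diagonalize this form, with eigenvalue $\sum_j l_j(l_j+1)/2$ at multidegree $(l_j)$. The eigenvalue is $1$ in total degree one and at least $2$ in higher degrees.

Let $\tilde\phi$ be $\phi$ minus its $L^2$ projection onto the affine maps. Then $\partial_j\tilde\phi=\partial_j\phi-\hat J_j$, where $\hat J_j=12\,\mathbb E[(s_j-\frac12)\phi]$. We have
$$\mathcal E(\phi)\le\tfrac1{12}\|G\|_F^2,\qquad \operatorname{Var}\phi=\tfrac1{12}\|G\|_F^2-\tfrac12\mathbb E\,d(s,s').$$
Consequently $\mathcal E(\tilde\phi)\le2(\mathcal E(\phi)-\operatorname{Var}\phi)\le\mathbb E\,d(s,s')$.

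The vector $h_j=\phi(s^{j,1})-\phi(s^{j,0})$ is independent of $s_j$ and has mean $J_j$. Moreover,
$$\int_0^1|\partial_j\phi-h_j|^2\,ds_j\le|G_j|^2-|h_j|^2=d(s^{j,1},s^{j,0}).$$
It follows that
$$\tfrac1{12}\sum_j\mathbb E|h_j-\hat J_j|^2\le2\mathcal E(\tilde\phi)+2\sum_j\mathbb E\,\tau(s_j)|\partial_j\phi-h_j|^2\le2\rho.$$
In other words, $\sum_j\operatorname{Var}h_j+\|J-\hat J\|_F^2\le24\rho$. Since $|G_j|^2-|J_j|^2=\mathbb E\,d(s^{j,1},s^{j,0})+\operatorname{Var}h_j$, we obtain (4).

For (5), put $\psi(s)=\phi(s)-\phi(s_\Lambda)$. Let $u,u'$ be supported on $\Lambda$, and let $r$ be supported on its complement. Apply Euler's quadrilateral identity to the images of $u,u',u'+r,u+r$ under $\phi$ and under $G$. This gives
$$|\psi(u+r)-\psi(u'+r)|^2\le d(u,u'+r)+d(u',u+r).$$
Hence $\mathbb E_r\operatorname{Var}_u\psi\le\rho_\Lambda$. The inequalities of Bessel and Jensen give
$$\sum_{j\in\Lambda}\big|12\,\mathbb E[(s_j-\tfrac12)\psi]\big|^2\le12\rho_\Lambda.$$
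Combining this with $\|J-\hat J\|_F^2\le24\rho$ proves (5). $\square$

The role of (5) is to make mean Jacobians agree when two boxes share a face.

### 3.3 A Cone from an Expander Graph

Assume $n\ge5$. Take the graph on $\mathbb Z_n$ from Fact E and add all triangles $\{i,i+1,i+2\}$. Degrees remain bounded. For distinct vertices $i,l$, one of these triangles contains $i$ and avoids $l$. On a triangle, the sum of $(\xi_i+\xi_j)^2$ over the edges is at least the sum of $\xi_i^2$ over the vertices. Therefore, for every $l$,
$$\sum_{i\ne l}\xi_i^2\lesssim\sum_{\text{edges }ij\text{ avoiding }l}(\xi_i+\xi_j)^2. \tag{6}$$

Let $P$ have one column $e_i+e_j$ for each edge. Let $Q$ have the $2n$ columns
$$-e_i\quad\text{and}\quad e_i-\sum_{j\sim i}e_j .$$
Both matrices have $O(n)$ columns and bounded norm. The least eigenvalues of $PP^T$ and $QQ^T$ are bounded below, the first by (6). Every column $a$ of $P$ and every column $b$ of $Q$ satisfy $\langle a,b\rangle\le0$. We take $\mathcal C$ to be the cone generated by the columns of $P$.

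Form $Q_\sigma$ by keeping each column of $Q$ independently with probability $1/2$. Form $P_\sigma$ from the columns of $P$ orthogonal to all the kept columns. Put
$$H_1=\begin{pmatrix}P\\0\end{pmatrix},\qquad H_2=\begin{pmatrix}0\\Q\end{pmatrix},\qquad H_3=\begin{pmatrix}P_\sigma&0\\0&Q_\sigma\end{pmatrix}.$$
Each $H_i$ maps its unit cube into the graph of $N_{\mathcal C}$, and $\langle p,w\rangle=0$ on the whole range of $H_i$. By (2), $F$ preserves distances within each box $XH_i[0,1]^{N_i}$, where $N_i$ is the number of columns of $H_i$.

The next lemma is a quantitative form of the statement that $\mathcal C$ has bilinearity rank one, a notion studied by Gowda and Tao [11].

**Lemma 4.** *Every $2n\times2n$ matrix $M$, with $n\times n$ blocks $M_{ij}$, satisfies*
$$\|M_{11}\|_F^2+\|M_{22}\|_F^2+\Big\|M_{21}-\frac{\operatorname{tr}M_{21}}nI\Big\|_F^2\lesssim\mathbb E_\sigma\sum_{i=1}^3\|H_i^TMH_i\|_F^2.$$

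*Proof.* The terms with $H_1$ and $H_2$ control $M_{11}$ and $M_{22}$.

Each column $a$ of $P$ is non-orthogonal to only boundedly many columns of $Q$. So each orthogonal pair $(a,b)$ appears in $(P_\sigma,Q_\sigma)$ with probability bounded below. The term with $H_3$ therefore controls
$$\Sigma=\sum_{a\perp b}(b^TM_{21}a)^2.$$

Write $M_{21}=\operatorname{diag}(\xi)+M^\circ$, where $M^\circ$ has zero diagonal. Taking $b=-e_l$ and applying (6) to row $l$ gives $\|M^\circ\|_F^2\lesssim\Sigma$ after summation over $l$.

For an edge $ij$, the columns $a=e_i+e_j$ and $b=e_i-\sum_{l\sim i}e_l$ are orthogonal, and $b^T\operatorname{diag}(\xi)a=\xi_i-\xi_j$. Hence
$$\sum_{\text{edges }ij}(\xi_i-\xi_j)^2\le2\Sigma+2\|Q^TM^\circ P\|_F^2\lesssim\Sigma.$$
Fact E completes the proof. $\square$

**Proposition 2.** *There is an absolute constant $\kappa_0>0$ such that, for $5\le n\le m<2n$, the operator $cF$ is not $m$-constructible whenever $0<c\le1$ and $1-c^2<\kappa_0k/n$.*

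*Proof.* For $Z\in\mathcal N$, apply Lemma 3 to $\phi_i(s)=Z(XH_is)$ with $G=XH_i$. Define $\Delta(Z)$ as the expectation over $\sigma$ of the sum of the following terms:

- $\rho$ for each of the three boxes;
- $\rho_\Lambda$ for boxes 1 and 3, where $\Lambda$ indexes the columns of $P_\sigma$;
- $\rho_\Lambda$ for boxes 2 and 3, where $\Lambda$ indexes the columns of $Q_\sigma$.

This is a deficit in the sense of Section 2.3. Since each $XH_i$ has bounded norm and $O(n)$ columns, $\Delta(0)\lesssim n$.

Let $J^{(i)}$ be the mean Jacobian of $\phi_i$. We have $|J^{(1)}v|\le|(I+W)Pv|$ and $|J^{(2)}v|\le|Qv|$. So there are unique matrices $A,B$ with
$$J^{(1)}=AP,\qquad J^{(2)}=BQ,\qquad\|A\|\le\sqrt2,\qquad\|B\|\le1.$$
Set
$$L=[A,B],\qquad t(Z)=\tfrac1n\operatorname{tr}(B^TA). \tag{7}$$
The columns of a mean Jacobian are averages of differences of values of $Z$, so $t$ is continuous. For $Z=\iota$ we get $L=\iota X$ and $t=1$. For $Z=c\iota F$ we get $L=c\iota Y$ and $t=-c^2$.

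Box 3 shares its $P_\sigma$ face with box 1 and its $Q_\sigma$ face with box 2. Applying (5) on both sides of each shared face gives $\mathbb E_\sigma\|J^{(3)}-LH_3\|_F^2\lesssim\Delta(Z)$. Together with (4), this yields, for $i=1,2,3$,
$$\mathbb E_{\sigma,s}\|D\phi_i-LH_i\|_F^2\lesssim\Delta(Z). \tag{8}$$

The matrix $H_i^T\Gamma_1H_i-J^{(i)T}J^{(i)}$ is positive semidefinite and has bounded norm. Its squared Frobenius norm is thus at most a constant times its trace. By (4) and (8),
$$\mathbb E_\sigma\|H_i^T(L^TL-\Gamma_1)H_i\|_F^2\lesssim\Delta(Z).$$
The lower left block of $L^TL-\Gamma_1$ is $B^TA-I-W$, with trace $n(t(Z)-1)$. Lemma 4 now gives
$$\|L^TL-\Gamma_{t(Z)}\|_F^2\lesssim\Delta(Z). \tag{9}$$

Let $R$ be a smooth reflection, and use primes for the objects attached to $RZ$. Since $R$ is a gradient, the matrix
$$D\phi_i^TD\phi_i'=D\phi_i^T\,DR(\phi_i)\,D\phi_i$$
is symmetric almost everywhere. Using (8) for both maps, and $\Delta(Z)\le\Delta(RZ)$, we obtain
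$$\mathbb E_\sigma\|H_i^T(L^TL'-L'^TL)H_i\|_F^2\lesssim\Delta(RZ).$$
The matrix $L^TL'-L'^TL$ is skew. By Lemma 4, there is a bounded $\mu$ with
$$\|L^TL'-L'^TL-\mu\Omega\|_F^2\lesssim\Delta(RZ). \tag{10}$$

By (9) for $Z$ and $RZ$, by (10), and by Lemma 2, condition (1) holds with $\delta$ equal to a small absolute multiple of $k$. Since $\Delta(0)\lesssim n$, Lemma 1 proves the claim. $\square$

### 3.4 The Simplex

The dimensions $n=2,3,4$ remain. For these we take $\mathcal C$ to be a regular simplex with unit vertices $u_0,\dots,u_n$ summing to zero. With $W$ replaced by zero, this would be the example of [4, 5].

**Proposition 3.** *For this choice of $\mathcal C$ and $2\le n\le m<2n$, the operator $cF$ is not $m$-constructible when $c\le1$ is sufficiently close to $1$.*

*Proof.* The points $z_j=(u_j,0)$ and $z_{ij}=(u_j,-u_i)$, for $i\ne j$, lie in the graph of $N_{\mathcal C}$. Arrange them in the following overlapping groups:

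- all the $z_j$, with direction space $\mathbb R^n\times\{0\}$;
- for fixed $j$, the point $z_j$ and all the $z_{ij}$, with direction space $\{0\}\times\mathbb R^n$;
- for fixed $i$, all $z_j$ and $z_{ij}$ with $j\ne i$, with direction space $u_i^\perp\times\mathbb Ru_i$.

Let $\pi$ count the pairs $(Xz,Xz')$ with $z,z'$ in a common group. By (2), $F$ preserves their distances. For $Z\in\mathcal N$, define $A$ and $B$ by
$$A(u_j-u_0)=ZXz_j-ZXz_0,\qquad Bu_i=ZXz_0-ZXz_{i0}\qquad(1\le i,j\le n).$$
Define $L$ and $t$ by (7). Again $t(\iota)=1$ and $t(c\iota F)=-c^2$.

Suppose $\Delta(Z)=0$. By Fact C, $ZX$ is affine on the convex hull of each group. The third kind of group shows that $\beta_i=ZXz_j-ZXz_{ij}$ does not depend on $j$. Any two indices $i,i'$ miss some $j$, so the second kind gives $\langle\beta_i,\beta_{i'}\rangle=\langle u_i,u_{i'}\rangle$. Thus $\sum_i\beta_i=0$, and $\beta_i=Bu_i$ holds also for $i=0$. Hence $L$ is the linear part of $ZX$ on every group.

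Consider a matrix $M$ whose bilinear form vanishes on each of the direction spaces. Then $M_{11}=M_{22}=0$, and every $u_i$ is an eigenvector of $M_{21}^T$. Up to scaling, $\sum_i u_i=0$ is the only linear relation among the $u_i$, so $M_{21}$ is scalar. Taking $M=L^TL-\Gamma_1$ gives $L^TL=\Gamma_{t(Z)}$.

Now let $R=\nabla\varphi$ be any reflection with $\Delta(RZ)=0$. On the convex hull of each group, the Hessian of $\varphi\circ Z\circ X$ is the restriction of the form $L^TL'$. This restriction is therefore symmetric. The preceding paragraph gives $L^TL'-L'^TL=\mu\Omega$ for some $\mu$, and Lemma 2 gives $t(Z)t(RZ)>0$.

Finally, translations let us normalize $Z(0)=0$ and $R(0)=0$ without changing the deficits or the values of $t$. The normalized pairs $(Z,R)$ form a compact set by the Arzelà–Ascoli theorem. Hence (1) holds for some $\delta>0$, and Lemma 1 applies. $\square$

*Proof of Theorem 1.* Proposition 1 gives the upper bound on $1-c(n,m)$. Proposition 2 gives the lower bound for $n\ge5$. Proposition 3 covers the finitely many remaining pairs with $m<2n$, after decreasing $\kappa$. The last assertion follows because strict contractions are pseudocontractive, and constructibility persists when unused coordinates are added. $\square$

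## 4. Constructibility with a Fixed Parameter $\nu$

The operators of Section 3 have small $\nu$. To treat every $\nu$, we prove an inequality that holds throughout $\mathcal A_n$.

Put $u=e_1+e_2$, and consider the vertex sets of two simplices,
$$\mathcal S_1=\{0,e_1,u,e_3,\dots,e_n\},\qquad\mathcal S_2=\{0,-e_1,2u,e_3,\dots,e_n\}.$$
Let $x=(x_i)$ list their $n+3$ points, with $x_0=0$. Call the pairs $\{e_1,2u\}$ and $\{-e_1,u\}$ *special*, and call all other pairs *ordinary*. For a configuration $y=(y_i)$ in $\mathbb R^n$, let $q(y)$ and $q^*(y)$ be the sums of $|y_i-y_j|^2$ over the ordinary and the special pairs, respectively. Write $y\preceq x$ when $|y_i-y_j|\le|x_i-x_j|$ for all $i,j$.

Let $\Theta=e_2e_1^T-e_1e_2^T$. Define $v_i^*=0$ on $\mathcal S_1$ and $v_i^*=\Theta x_i$ on $\mathcal S_2$. The product $\langle v_i^*-v_j^*,x_i-x_j\rangle$ vanishes on ordinary pairs. On the two special pairs it equals $2$ and $1$.

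**Lemma 5.** *There are $\delta,K_0>0$ such that, if $y\preceq x$ and $R$ is a reflection on $\mathbb R^n$ with $q(x)-q(Ry)<\delta$, then*
$$q^*(y)-q^*(Ry)\le K_0\big(q(y)-q(Ry)\big).$$

*Proof.* A configuration with the same ordinary distances as $x$ is congruent to $x$. Indeed, the triples $(e_1,0,-e_1)$ and $(0,u,2u)$ stay collinear, so the position of $\mathcal S_1$ determines all the points.

Suppose the lemma fails, and take counterexamples with $\delta\to0$ and $K_0\to\infty$. Then $y$ and $Ry$ both approach the congruence class of $x$. Translations and orthogonal conjugations preserve reflections, so we may assume $y\to x$. Write
$$Ry_i=b+U(y_i-\varepsilon v_i),\qquad\sum_i|v_i|^2=1,$$
where the vector $b$ and the orthogonal matrix $U$ minimize $\varepsilon\ge0$. Then $\varepsilon>0$ and $\varepsilon\to0$. By minimality, $v$ is orthogonal to the infinitesimal rigid motions of $y$. Pass to a subsequence with $U\to\bar U$ and $v\to\bar v$.

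The decrease in $|y_i-y_j|^2$ under $R$ is
$$2\varepsilon\langle\bar v_i-\bar v_j,x_i-x_j\rangle+o(\varepsilon).$$
Since $K_0\to\infty$, this decrease is $o(\varepsilon)$ on ordinary pairs. So $\bar v$ is an infinitesimal rigid motion on each simplex. The two motions agree at $0,e_3,\dots,e_n$. Hence $\bar v$ is $\lambda v^*$ plus a global infinitesimal rigid motion, and the normalization and orthogonality force $\lambda\ne0$.

From now on, measure $y_i$ and $v_i$ relative to $y_0$ and $v_0$. For an ordinary pair $\{i,j\}$, sum Fact B around the triangle $y_0,y_i,y_j$, whose sides are all ordinary. This gives
$$\langle(U-U^T)y_i,y_j\rangle-\varepsilon\big(\langle Uv_i,y_j\rangle-\langle Uv_j,y_i\rangle\big)=o(\varepsilon).$$
The nonzero points of $\mathcal S_1$ form a basis, so $U-U^T=O(\varepsilon)$. In particular, $\bar U$ is symmetric.

Divide by $\varepsilon$ and pass to a further subsequence. The limit of $(U-U^T)/\varepsilon$ and the rigid part of $\bar v$ each contribute a skew bilinear form in $(x_i,x_j)$. So there is a skew form $\omega$ such that, on all ordinary pairs,
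$$\langle\bar Uv_i^*,x_j\rangle-\langle\bar Uv_j^*,x_i\rangle=\omega(x_i,x_j).$$

The pairs in $\mathcal S_1$ give $\omega=0$. The pairs in $\mathcal S_2$ then show that $M=\bar U\Theta$ is symmetric. Since $M$ annihilates $e_3,\dots,e_n$, it is supported in its leading $2\times2$ block. Its trace is zero, because $\bar U$ is symmetric and $\Theta$ is skew. The pairs $\{e_1,-e_1\}$ and $\{u,2u\}$ give $e_1^TMe_1=u^TMu=0$. These conditions force $M=0$, which is impossible since $\bar U$ is invertible. $\square$

**Proposition 4.** *There is $K=K(n)$ such that every $n$-constructible operator $T$ satisfies*
$$q^*(x)-q^*(Tx)\le K\big(q(x)-q(Tx)\big). \tag{11}$$

*Proof.* Take $K\ge\max\{K_0,\,2,\,q^*(x)/\delta\}$. The triangle inequality through $y_0$ gives $q^*\le2q$, so the quadratic form $Kq-q^*$ is convex. Therefore
$$\mathcal D=\{y\preceq x:\ q^*(x)-q^*(y)\le K(q(x)-q(y))\}$$
is closed and convex, and it contains $x$.

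Let $y\in\mathcal D$ and let $R$ be a reflection. If $q(x)-q(Ry)<\delta$, then $Ry\in\mathcal D$ by Lemma 5. Otherwise $Ry\in\mathcal D$ because $K\delta\ge q^*(x)$. So $\mathcal D$ is invariant under reflections, and hence under their compositions, convex combinations and limits. $\square$

*Proof of Theorem 2.* Let $a=\max_{i\ne j}|v_i^*-v_j^*|^2/|x_i-x_j|^2$. For small $\varepsilon>0$, the assignment
$$Nx_i=(1-a\varepsilon^2)(x_i-\varepsilon v_i^*)$$
is nonexpansive. Extend it to $\mathbb R^n$ by Kirszbraun's theorem. With $\alpha=1/(1+\nu)$, the operator $T=(1-\alpha)I+\alpha N$ is $\nu$-pseudocontractive and fixes $0$. The left side of (11) is $6\alpha\varepsilon+O(\varepsilon^2)$, while the right side is $O(\varepsilon^2)$. So $T$ violates (11) for small $\varepsilon$.

Now take any $\nu$-pseudocontractive operator $(1-\alpha)I+\alpha N_0$ and any ball. Set $\tilde N=N_0$ on the ball and $\tilde N(x_i+b)=Nx_i$. For $|b|$ large, this assignment is nonexpansive, so it extends to $\mathbb R^n$. The operator $(1-\alpha)I+\alpha\tilde N$ agrees with the given operator on the ball, and its composition with translation by $b$ violates (11). Translations are reflections, so this operator is not $n$-constructible. The constructible operators thus form a closed set with dense complement. $\square$

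## 5. Over-relaxation of Composite Operators

*Proof of Theorem 3.* Let $F$ be nonexpansive. Precompose it with a coordinatewise triangle wave that is the identity on a large cube. The result is periodic and nonexpansive. Its Fejér means are averages of its translates, so they are nonexpansive, and they converge uniformly. We may therefore assume that $F$ is a finite sum
$$F(x)=a_0+\sum_ja_j\cos(\langle b_j,x\rangle+\theta_j),$$
with $a_j,b_j\ne0$ in the sum.

The map $x\mapsto|b|^{-2}b\cos(\langle b,x\rangle+\theta)$ is a nonexpansive gradient. A symmetric orthogonal matrix carries the direction of $b$ to any prescribed direction. So $I-F$ is a nonnegative combination of members of $\mathcal A_n$. Since $0\in\mathcal A_n$, we have $2^{-l-1}(I-F)\in\mathcal A_n$ for large $l$.

Put $F_j=(1-2^{-j})I+2^{-j}F$. The operator $2^{-l-1}(I-F)=\frac12(I-F_l)$ is firmly nonexpansive, so the new rule produces $-F_l$. Composing with $-I$ produces $F_l$. For $j\ge1$, the operator $F_j$ is firmly nonexpansive and $2F_j-I=F_{j-1}$. After $l$ more applications we reach $F_0=F$. $\square$

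## 6. Discussion

Composition and convex combination lose information that only auxiliary variables can restore, and each missing variable below $2n$ costs order $1/n$ in the attainable Lipschitz constant. Over-relaxation avoids this cost, but the proof of Theorem 3 uses prior knowledge that the target is nonexpansive. Tracking parameters through the construction would not supply that knowledge.

Three questions remain open. First, we have not determined the best constant $\kappa$. Second, for fixed $\nu$, our results place the least dimension that suffices for all $\nu$-pseudocontractive operators between $n+1$ and $2n$, and they identify it as $2n$ only when $\nu$ is at most a small multiple of $1/n$. Third, we do not know what happens if composite operators may be over-relaxed only as far as the bounds of [7, 13] certify.

## Appendix

The following results are known.

**Fact A (Moreau).** *An operator is a proximal map if and only if it is nonexpansive and is the gradient of a convex function.* If $R$ is a nonexpansive gradient, then $(I+R)/2$ is a nonexpansive monotone gradient. Hence the reflections are exactly the nonexpansive gradients.

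**Fact B (Wells, Le Gruyer; see [2, inequality (1)]).** *If $R=\nabla\varphi$ is nonexpansive on $\mathbb R^m$, then*
$$\big|\varphi(b)-\varphi(a)-\tfrac12\langle Ra+Rb,b-a\rangle\big|\le\tfrac14\big(|a-b|^2-|Ra-Rb|^2\big).$$

**Fact C.** *A nonexpansive map $Z$ that preserves all distances in a finite set is an affine isometry on its convex hull.*

*Proof.* For a convex combination $\bar x=\sum_i\lambda_ix_i$,
$$\Big|Z\bar x-\sum_i\lambda_iZx_i\Big|^2=\sum_i\lambda_i|Z\bar x-Zx_i|^2-\tfrac12\sum_{i,j}\lambda_i\lambda_j|Zx_i-Zx_j|^2.$$
The right side is at most its value for the identity map, which is zero. $\square$

**Fact D ([2], proof of Theorem 2).** *For every nonexpansive $F:\mathbb R^n\to\mathbb R^r$, some reflection on $\mathbb R^{n+r}$ maps $(x,0)$ to $(0,Fx)$ for all $x$.*

*Proof.* Put
$$f(p,q)=\sup_y\Big\{\tfrac12\langle p,y\rangle-\tfrac12\langle q,Fy\rangle-\tfrac18\big(|y|^2-|Fy|^2\big)\Big\}.$$
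At $(p,q)=(x/2,Fx/2)$, the expression in braces equals
$$\tfrac18\big(|x|^2-|Fx|^2\big)-\tfrac18\big(|x-y|^2-|Fx-Fy|^2\big),$$
which is largest at $y=x$. So $f$ is proper, closed and convex, and $(x/2,-Fx/2)\in\partial f(x/2,Fx/2)$. Hence $\operatorname{prox}_f(x,0)=(x/2,Fx/2)$. $\square$

**Fact E (expander graphs).** *For every $n\ge2$, there is a graph on $n$ vertices, with degrees bounded by an absolute constant, such that*
$$\sum_i(\xi_i-\bar\xi)^2\lesssim\sum_{\text{edges }ij}(\xi_i-\xi_j)^2$$
*for every $\xi\in\mathbb R^n$ with mean $\bar\xi$.* For large $n$, a random 4-regular graph works with high probability [8]. For the remaining $n$, use the complete graph.

## References

1. R. Alexander. Lipschitzian mappings and total mean curvature of polyhedral surfaces I. *Trans. Amer. Math. Soc.* 288, 1985.
2. D. Azagra, E. Le Gruyer and C. Mudarra. Kirszbraun's theorem via an explicit formula. arXiv:1810.10288.
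3. H. H. Bauschke, J. Schaad and X. Wang. On Douglas–Rachford operators that fail to be proximal mappings. arXiv:1602.05626.
4. M. Belk and R. Connelly. Making contractions continuous: a problem related to the Kneser–Poulsen conjecture. Preprint, 2007.
5. H. Cheng, S. P. Tan and Y. Zheng. On continuous expansions of configurations of points in Euclidean space. arXiv:1107.0140.
6. P. L. Combettes. Monotone operator theory in convex optimization. arXiv:1802.02694.
7. P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. arXiv:1407.5100.
8. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.
9. P. W. Gallagher and Z. Tu. Properties of pseudocontractive updates in convex optimization. arXiv preprint, 2014.
10. A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
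11. M. S. Gowda and J. Tao. On the bilinearity rank of a proper cone and Lyapunov-like transformations. *Math. Program.* 147, 2014.
12. D. Murari, T. Furuya and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
13. N. Ogura and I. Yamada. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. *Numer. Funct. Anal. Optim.* 23, 2002.
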